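# A CUBE-ROOT LAW FOR LEAST SQUARES ON SEPARATELY RELEASED PRIVATE COLUMNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several parties hold different attributes of the same $n$ individuals. Each publishes private columns once, using shared public randomness, and an analyst runs ordinary least squares on the concatenated table. Assume that the records are bounded and i.i.d., that the feature second-moment matrix is at least $I/2$, that the $d$ features are spread over at least two parties with largest share $p$, and that a separate party holds the label. Under $\rho$-zero-concentrated differential privacy with $\rho\le1$, and for $\beta$ below a threshold depending on $d$, the number of records needed for truncated mean squared error $\beta^2$ is
$$\Theta\big(dp/(\rho\beta^3)\big).$$
The lower bound allows nonlinear release maps and any number of output rows. Bernoulli random mixing attains it. For the cosine between two released columns of uniform binary attributes, random mixing also attains the optimal leading constant in the high-privacy, large-sample limit.

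## BACKGROUND

**[0001]** A released table is most convenient when standard software can be run on it unchanged. Publication WO 2023/096571 and its companion paper (Wu, Yang, Yao, Sun, Liu, Weinberger and Wang, UAI 2022, arXiv:2206.07998) give two multi-party methods. DGM-OLS has error of order $n^{-1/2}$, but its learner subtracts a noise term from the Hessian, which can leave the Hessian nearly singular. RMGM-OLS mixes the records before adding noise and needs no correction, but its stated error is of order $n^{-1/4}$. The question considered here is whether any release, however designed, lets unmodified least squares recover the faster rate.

## BRIEF DESCRIPTION OF THE RESULTS

**[0002]** Under the assumptions of [0007]–[0009], the answer is no as soon as two parties hold features. The table lists errors for fixed dimension and privacy level.

| Release | Learner | Error | Source |
|---|---|---|---|
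| Entrywise noise | De-biased | $O(n^{-1/2})$ | Wu et al. |
| Mixing into about $n^{1/2}$ rows | Unmodified | $O(n^{-1/4})$ | Wu et al. |
| Mixing into about $n^{2/3}$ rows | Unmodified | $O(n^{-1/3})$ | Theorem 1(a) |
| **Any release, two or more feature parties** | **Unmodified** | $\Omega(n^{-1/3})$ | Theorem 1(b) |
| A tailored release, one feature party | Unmodified | $O(n^{-1/2})$ | [0028] |

## DETAILED DESCRIPTION

**[0003]** Mixing into $k$ rows causes two errors. Few rows give a fluctuation of order $k^{-1/2}$. Many rows admit more noise, which shrinks the coefficients by an amount of order $k/n$. Balancing the two gives the upper bound.

**[0004]** The main work is to show that every release faces this conflict. Accurate regression coefficients force all feature parties to apply nearly the same linear map, up to scale. Privacy then limits the nuclear norm of that map. A map of small nuclear norm creates spurious correlations between independent columns.

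**[0005]** Two datasets are adjacent if one row is replaced. A mechanism is $(\varepsilon,\delta)$-differentially private (DP) if its output laws on adjacent datasets satisfy $Q(F)\le e^\varepsilon Q'(F)+\delta$ for all events $F$. It is $\rho$-zCDP if their Rényi divergence of each order $\alpha>1$ is at most $\alpha\rho$. In that case $\mathrm{KL}\le\rho$ and $\chi^2\le e^{2\rho}-1$.

The following facts are standard (Dwork, McSherry, Nissim and Smith, 2006; Bun and Steinke, 2016).

- Laplace noise of scale $s/\varepsilon$ makes a function of $\ell_1$ sensitivity $s$ $(\varepsilon,0)$-DP.
- Gaussian noise of variance $s^2/(2\rho)$ makes a function of $\ell_2$ sensitivity $s$ $\rho$-zCDP.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

**[0006]** Uniform vectors $x,x'\in\{\pm1\}^n$ are *$\theta$-correlated* if their coordinate pairs are i.i.d. with $\mathbb Ex_ix_i'=\theta$. Reverse hypercontractivity (Borell, 1982; Mossel, O'Donnell, Regev, Steif and Sudakov, 2006) states that, for $f,g\ge0$, $\theta\ge 0$ and $s,t\in(0,1)$ with $(1-s)(1-t)\ge\theta^2$,
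$$\mathbb Ef(x)g(x')\ge(\mathbb Ef^s)^{1/s}(\mathbb Eg^t)^{1/t}.$$
Taking $\theta=1/2$, $s=7/10$ and $t=1/6$ gives, for $f,g$ with values in $[0,1]$,
$$\mathbb Ef(x)g(x')\ge(\mathbb Ef)^{10/7}(\mathbb Eg)^6. \tag{1}$$

**[0007] Notation and assumptions.** The dataset $D$ has $n$ i.i.d. rows $(\mathbf x,y)\sim P$. The class $\mathcal P_d$ consists of the laws on $[-1,1]^{d+1}$ with $\Sigma=\mathbb E\mathbf x\mathbf x^\top\succeq I/2$. The target is $w^*=\Sigma^{-1}\mathbb E\mathbf xy$.

The features are divided among $m$ parties. Party $j$ holds a block $D^j$ of $d_j\ge1$ columns, and $p=\max_jd_j$. One further party holds only the label.

The Frobenius, nuclear and operator norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$. The letter $C$ denotes universal constants, and $O_d$ hides constants depending only on $d$.

**[0008] Privacy constraint.** A *tabular release* has a number of rows $k$ and a public seed independent of the data. From the seed, its own block and independent private coins, each party produces a real matrix with $k$ rows and one column per attribute held. Each party's map must be private for every value of the seed. There is no other restriction on these maps or on $k$.

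**[0009] Utility target.** Write the concatenated table as $[U,v]$, where $v$ is the label column. The learner computes $\hat w=(U^\top U)^{-1}U^\top v$. The *risk* is
$$\sup_{P\in\mathcal P_d}\mathbb E\min\{1,\|\hat w-w^*\|^2\},$$
with loss $1$ when $U^\top U$ is singular. The truncation keeps rare, very large errors from driving the lower bound. Error at most $\beta$ with probability at least $1-\beta^2$ implies risk at most $2\beta^2$.

**[0010] Release algorithms.** In *dense mixing*, which is the release stage of RMGM-OLS, the seed is a uniform matrix $A\in\{\pm1\}^{k\times n}$. Party $j$ publishes $AD^j/\sqrt k$ plus Gaussian noise of variance $2d_j/\rho$. This is $\rho$-zCDP.

In *block mixing*, fewer than $k$ records are dropped and the rest are split into $k$ equal groups. The entry $A_{ti}$ is an independent sign if record $i$ is in group $t$, and is zero otherwise. Party $j$ publishes $AD^j$ plus Laplace noise of scale $2d_j/\varepsilon$. This is $(\varepsilon,0)$-DP. In both algorithms the label party acts in the same way, with $d_j=1$.

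**[0011] Theorem 1.** *There are universal constants $c_0,C>0$, and for each $d\ge2$ a number $\beta_0(d)>0$, such that the following hold whenever $m\ge2$, $0<\rho\le1$ and $0<\beta\le\beta_0(d)$.*

*(a) If $n\ge Cdp/(\rho\beta^3)$, dense mixing with $k=\lceil3000d/\beta^2\rceil$ has risk at most $\beta^2$.*

*(b) Every $\rho$-zCDP tabular release with risk at most $\beta^2$ has*
$$n\ge\frac{c_0\,dp}{\rho\,\beta^3}.$$
*This remains true if privacy is required of only one party, which holds $p$ features.*

*(c) Under $(\varepsilon,\delta)$-DP with $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon^2/(2p)$, part (b) holds with $\varepsilon^2$ in place of $\rho$, and $n\ge Cdp\min\{p,\log(1/\delta)\}/(\varepsilon^2\beta^3)$ suffices.*

**[0012] Proof of the upper bounds.** Multiply the table by $\sqrt{k/n}$, which does not change $\hat w$. For block mixing, $n$ here counts the retained records. Given $D$, the rows are independent, and their average second-moment matrix is $D^\top D/n+\Gamma$. The matrix $\Gamma$ is diagonal, with entries at most
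$$\gamma=\frac{2kp}{n\rho}\quad\text{(dense)},\qquad\gamma=\frac{8kp^2}{n\varepsilon^2}\quad\text{(block)}.$$
Suppose $\gamma\le1$, so that $k\le n$. Given $D$, each entry has variance at most $2$ and eighth moment at most $C$. Each linear function of a row is a sum of independent centered variables of kurtosis at most $6$, so it also has kurtosis at most $6$.

Put $H=U^\top U/k$ and $g=U^\top(v-Uw^*)/k$, so that $\hat w-w^*=H^{-1}g$. The residual $r=y-\mathbf x^\top w^*$ satisfies $\mathbb E\mathbf xr=0$ and $\mathbb Er^2\le1$. Also $\|w^*\|^2\le2\mathbb Ey^2\le2$. If $\Gamma_x$ is the feature block of $\Gamma$, then
$$\mathbb E[g\mid D]=\frac1n\sum_i\mathbf x_ir_i-\Gamma_xw^*,$$
whose mean squared norm is at most $d/n+2\gamma^2$. By Cauchy–Schwarz and the kurtosis bound,
$$\mathbb E\|g-\mathbb E[g\mid D]\|^2\le\frac{12d}{k^2}\,\mathbb E\|v-Uw^*\|^2\le\frac{12d}{k}(1+3\gamma)\le\frac{48d}{k}.$$
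Every entry of $H-\Sigma-\Gamma_x$ has fourth moment $O(k^{-2})$. Hence $H\succeq I/4$ except with probability $O(d^4/k^2)$, and the risk is at most
$$16\,(49d/k+2\gamma^2)+O(d^4/k^2). \tag{2}$$
With the stated $k$, this is at most $\beta^2$ when $\gamma\le\beta/10$ and $\beta$ is small. That proves (a). For the upper bound in (c), use the better of block mixing and dense mixing with $\rho=\varepsilon^2/(9\log(1/\delta))$. ∎

If the learner may subtract $\Gamma_x$ from $H$, the term $\gamma^2$ disappears from (2), and $O(dp/(\rho\beta^2))$ records suffice. Part (b) therefore shows that leaving the learner unmodified costs at least a factor of order $1/\beta$.

**[0013]** Four lemmas prepare the lower bound. In them the seed is fixed and each feature party's block is uniform over sign matrices.

For a feature $a$, let $x_a\in\{\pm1\}^n$ be its data column and $u_a$ its released column. Put $z_a=u_a/\|u_a\|$, or a fixed unit vector if $u_a=0$. Define
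$$L_a=\mathbb E[z_ax_a^\top],\qquad\lambda_a=1-\|L_a\|_F^2=\mathbb E\|z_a-L_ax_a\|^2,\qquad\nu_a=\mathbb E\|z_a-\mathbb E[z_a\mid x_a]\|^2.$$
Thus $L_ax_a$ is the best linear approximation of $z_a$, and $\nu_a\le\lambda_a$. For $a,b$ in different parties, $\mathbb E_\theta$ denotes expectation when $x_a,x_b$ are $\theta$-correlated and all other feature columns are independent.

**[0014] Lemma 1 (preserved correlations force linearity).** *If $\mathbb E_{1/2}\langle z_a,z_b\rangle-\mathbb E_{-1/2}\langle z_a,z_b\rangle\ge1-\eta$, then*
$$\lambda_a+\lambda_b+\|L_a-L_b\|_F^2\le3\eta.$$

*Proof.* For $S\subseteq[n]$, put $\hat z_a(S)=\mathbb E[z_a\prod_{i\in S}(x_a)_i]$. Then
$$\mathbb E_\theta\langle z_a,z_b\rangle=\sum_S\theta^{|S|}\langle\hat z_a(S),\hat z_b(S)\rangle.$$
The coefficients with $|S|=1$ are the columns of $L_a$. The others have total squared norm at most $\lambda_a$. In the given difference, even sets cancel, singletons have weight $1$, and the remaining sets have weight at most $1/4$. The difference is therefore at most
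$$\langle L_a,L_b\rangle+\tfrac18(\lambda_a+\lambda_b)=1-\tfrac38(\lambda_a+\lambda_b)-\tfrac12\|L_a-L_b\|_F^2.\qquad∎$$

**[0015] Lemma 2 (privacy limits the nuclear norm).** *For the features of a $\rho$-zCDP party, with $\rho\le1$, there are numbers $N_a\ge0$ such that*
$$\|L_a\|_*^2\le N_a\nu_a,\qquad\sum_aN_a\le Cn\rho,\qquad N_a\le\frac{n\rho}{2-\rho}.$$
*Under the privacy condition of Theorem 1(c), the first two inequalities hold with $\varepsilon^2$ in place of $\rho$.*

*Proof.* Let $X$ be the party's block, and let $\mathbb E_i$ condition on all its rows except row $i$. Let $\mu_{ia}$ be the conditional mean of $X_{ia}$ given those rows and the party's output. Put
$$\kappa_{ia}=\mathbb E_i\mu_{ia}^2,\qquad N_a=\sum_i\mathbb E\frac{\kappa_{ia}}{1-\kappa_{ia}}.$$

*One entry.* Fix $i$ and the other rows. Let $f_\pm$ be the output densities given $X_{ia}=\pm1$. They are mixtures of output laws on adjacent datasets, and
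$$\kappa_{ia}=\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}.$$
Under zCDP this is at most $\frac14\int(f_+-f_-)\log(f_+/f_-)\le\rho/2$, by convexity of KL. That gives the third inequality. Under $(\varepsilon,\delta)$-DP it is at most the total variation distance, hence at most $1-e^{-\varepsilon}(1-\delta)$. In both cases $1-\kappa_{ia}\ge1/(2e)$.

*One row.* Put $\kappa=\sum_a\kappa_{ia}$ and $\Phi=\sum_aX_{ia}\mu_{ia}$. Let $J$ be the joint law of row $i$ and the output, and let $Q$ be the product of its marginals. Then
$$\mathbb E_J\Phi=\kappa,\qquad\mathbb E_Q\Phi=0,\qquad\mathbb E_Q\Phi^2=\kappa,\qquad\mathbb E_J\Phi^2\le p\kappa.$$
Under zCDP, convexity gives $\chi^2(J\|Q)\le e^{2\rho}-1$. Cauchy–Schwarz then gives $\kappa\le e^{2\rho}-1\le7\rho$.

Under $(\varepsilon,\delta)$-DP, use the inequality of measures
$$|J-Q|\le(e^\varepsilon-1)Q+(J-e^\varepsilon Q)_++(Q-e^\varepsilon J)_+.$$
The last two measures have mass at most $\delta$ and are bounded by $J$ and $Q$, respectively. Cauchy–Schwarz gives $\sqrt\kappa\le e^\varepsilon-1+2\sqrt{p\delta}\le4\varepsilon$. This proves the second inequality in both cases.

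*The nuclear norm.* Choose a matrix $O$, with columns $o_i$, such that $\|O\|_{\rm op}\le1$ and $\langle O,L_a\rangle=\|L_a\|_*$. Put
$$\phi_i=\langle o_i,z_a\rangle,\qquad\ell_i=\mathbb E_i[X_{ia}\phi_i],\qquad t_i=\mathbb E_i(\phi_i-\mathbb E_i\phi_i)^2-\ell_i^2.$$
Since $\ell_i=\mathbb E_i[\mu_{ia}(\phi_i-\mathbb E_i\phi_i)]$, one has $\ell_i^2\le\kappa_{ia}(t_i+\ell_i^2)$. Equivalently, $\ell_i^2\le t_i\kappa_{ia}/(1-\kappa_{ia})$.

Given the other rows, $t_i$ is the least mean squared error in approximating $\phi_i$ by an affine function of $X_{ia}$. One such function is $\langle o_i,\mathbb E[z_a\mid x_a]\rangle$. Therefore
$$\sum_i\mathbb Et_i\le\mathbb E\|O^\top(z_a-\mathbb E[z_a\mid x_a])\|^2\le\nu_a.$$
By Cauchy–Schwarz, $\|L_a\|_*=\sum_i\mathbb E\ell_i\le\sqrt{N_a\nu_a}$. ∎

**[0016] Lemma 3 (a stable rank bound).** *If $L,L',L''$ have Frobenius norm at most $1$ and $h=\|L\|_*^2>0$, then*
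$$\|L'^\top L''\|_F^2\ge\frac{3\|L\|_F^2-2-6\|L'-L\|_F-6\|L''-L\|_F}{h}.$$

*Proof.* Put $K=L'^\top L''$ and $\eta=\|L'-L\|_F+\|L''-L\|_F$. Then $\|K-L^\top L\|_*\le\eta$. Let $M$ be $L^\top L$ with its eigenvalues capped at $3/h$. Since $\|M\|_F^2\le\langle M,L^\top L\rangle$,
$$\|K\|_F^2\ge2\langle M,K\rangle-\|M\|_F^2\ge\langle M,L^\top L\rangle-6\eta/h.$$
Every $s\ge0$ satisfies $s^2\min\{s^2,3/h\}\ge3s^2/h-2s/h^{3/2}$. This is immediate when $s^2\ge3/h$, and otherwise follows from the AM–GM inequality. Sum it over the singular values of $L$. ∎

**[0017] Lemma 4 (spurious correlations cannot cancel).** *Suppose all feature columns are independent. Fix a feature $b$, and let $c$ range over the features outside its party. Put*
$$V^2=\sum_c\|L_c^\top L_b\|_F^2,\qquad W^2=\sum_c\langle z_c,z_b\rangle^2,\qquad V,W\ge0.$$
*Then $V\le\|W\|_{L^2}$ and $V\le\sqrt3\,\|W\|_{L^{4/3}}$.*

*Proof.* Let $T$ have coordinates $T_c=x_c^\top L_c^\top L_bx_b$. Independence between parties gives
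$$\mathbb E[\langle z_c,z_b\rangle T_c]=\mathbb ET_c^2=\|L_c^\top L_b\|_F^2.$$
Hence $V^2\le\mathbb E[W\|T\|]$ and $\mathbb E\|T\|^2=V^2$.

A weighted sum of independent signs has kurtosis at most $3$. Applying this first to $x_c$, and then to $x_b$ with Minkowski's inequality, gives $\mathbb ET_c^4\le9(\mathbb ET_c^2)^2$. Minkowski's inequality again gives $\mathbb E\|T\|^4\le9V^4$. Both conclusions now follow from Hölder's inequality. ∎

**[0018] Proof of the lower bounds.** Consider a release with risk at most $\beta^2$. For part (c), read $\rho$ as $\varepsilon^2$. Limits are taken as $\beta\to0$ with $d$ fixed, uniformly in $n$, $k$, $\rho$ and the release.

The label column is eliminated first. For features $a,b$ in different parties and $\theta\in\{0,\pm1/2\}$, define *experiment $(a,b,\theta)$* as follows.

1. Draw uniform sign columns, independent except that $x_a,x_b$ are $\theta$-correlated. Set the label equal to $x_b$, and release $[U,v]$.
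2. Give the party holding $b$ a fresh, independent uniform block and fresh coins. Keep all other outputs, including $v$. Call the resulting table $[U',v]$.

Each table is a valid run of the release on a member of $\mathcal P_d$. The targets are $\mathbf e_b$ and $\theta\mathbf e_a$, respectively, where $\mathbf e_a$ is a standard basis vector.

Let $\zeta,\zeta'$ be the two coefficient errors. Put $\xi=\min\{1,\|\zeta\|+\|\zeta'\|\}$, with $\xi=1$ if either Gram matrix is singular. Then $\mathbb E\xi^2\le4\beta^2$.

If $c$ lies outside the party holding $b$, then $u_c$ is a column of both tables. When $\xi<1$, the two sets of normal equations give
$$\langle u_c,u_b+U\zeta\rangle=\langle u_c,v\rangle=\langle u_c,\theta u_a+U'\zeta'\rangle.$$
Therefore
$$\langle z_c,\,u_b-\theta u_a\rangle=\langle z_c,\,U'\zeta'-U\zeta\rangle. \tag{3}$$

**[0019] Fixing the seed.** Let party 1 be the private party with $p$ features, and let $b_0$ be a feature of party 2. Since $d_2\le d_1$, at least $d/2$ features lie outside party 2.

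Let $B$ be the average of $\mathbb E[\xi^2\mid\text{seed}]$ over all experiments. For $a$ in party 1, let $B_a$ be its sum over the six experiments $(a,b_0,\theta)$ and $(b_0,a,\theta)$. The mean of $B+p^{-1}\sum_aB_a$ is at most $28\beta^2$. Fix a seed at which this bound holds.

Every experiment now has $\mathbb E\xi^2=O_d(\beta^2)$. By Lemma 2 and Markov's inequality, party 1 has a feature $a_0$ with
$$B_{a_0}\le84\beta^2,\qquad N_{a_0}\le Cn\rho/p. \tag{4}$$
Each feature party's block is uniform in every experiment, so its output law is the same in all of them.

**[0020] Comparing column lengths.** Put $s_a=\|u_a\|$, and let $S_j$ be the largest column length in feature party $j$. Choose a median of each $S_j$. These medians are positive, because $U$ has full column rank with probability greater than $1/2$. Rescale the entire table so that the largest median is $1$.

*Claim.* Let $a$ and $b$ belong to different parties $j$ and $l$. Let $F_1$ and $F_2$ be events determined by the outputs of $j$ and $l$, respectively. Suppose that together they imply
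$$s_b\le s_a/4,\qquad\max\{1,S_j,S_l\}\le16s_a.$$
If one event has probability at least $1/(4d)$, then the other has probability $O_d(\beta^{7/5})$.

To prove the claim, run experiment $(a,b,1/2)$. Consider the event that the other $m-2$ feature parties and the fresh run produce only columns of length at most $1$. It has probability at least $2^{-(m-1)}$ and is independent of $F_1\cap F_2$.

When all three events occur, $U$ and $U'$ have operator norm at most $16\sqrt d\,s_a$. For $c=a$, the left side of (3) has absolute value at least $s_a/4$. Hence $\xi\ge1/(64\sqrt d)$, and Markov's inequality gives $\Pr(F_1\cap F_2)=O_d(\beta^2)$. Apply (1), in either order, to $\Pr(F_1\mid x_a)$ and $\Pr(F_2\mid x_b)$. This proves the claim.

**[0021]** Call an event *rare* if its probability is $O_d(\beta^{7/5})$. The claim is used three times.

1. Take $F_1=\{s_a=S_j>4\}$ and $F_2=\{S_l\le1\}$. A union bound over $a$ shows that $S_j>4$ is rare for every $j$.
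2. Let $j$ be the party with median $1$. For small $\beta$, it has a feature $a$ for which $F_1=\{s_a\ge1,\ S_j\le4\}$ has probability at least $1/(4d)$. Taking $F_2=\{s_b\le1/4,\ S_l\le4\}$ shows that $s_b\le1/4$ is rare for every $b$ outside party $j$.
3. Exchange the roles of the two parties. The events $\{s_b\ge1/4,\ S_l\le4\}$ and $\{s_{a'}\le1/16,\ S_j\le4\}$ show that $s_{a'}\le1/16$ is rare for every $a'$ in party $j$.

In any experiment, let $G$ be the event that $\xi<1$ and all columns of $U$ and $U'$ have lengths in $[1/16,4]$. Then $\Pr(G^c)=O_d(\beta^{7/5})$.

**[0022] Passing to the linear parts.** Let $Z,Z'$ be $U,U'$ with normalized columns. Put
$$\Lambda=\max\{\|Z\|_{\rm op}^2,\|Z'\|_{\rm op}^2\}\le d,\qquad\Psi=64\Lambda\xi+2\sqrt d\,\mathbf 1_{G^c}.$$
On $G$, both $U$ and $U'$ have operator norm at most $4\sqrt\Lambda$. Dividing (3) by $s_b$ gives
$$\Big(\sum_c\big\langle z_c,\ z_b-\theta\tfrac{s_a}{s_b}z_a\big\rangle^2\Big)^{1/2}\le64\Lambda\xi\quad\text{on }G,$$
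where $c$ ranges outside the party holding $b$.

For $\theta=0$, it follows that $W\le\Psi$ everywhere, with $W$ as in Lemma 4. For $\theta=\pm1/2$, the term $c=a$ gives
$$\operatorname{sgn}(\theta)\langle z_a,z_b\rangle\ge\tfrac12-\Psi\quad\text{whenever }s_a\ge s_b.$$
Off $G$ this inequality is trivial. The matrix $U$ has the same law in experiment $(b,a,\theta)$, which covers the case $s_b\ge s_a$. Thus $\frac12-\operatorname{sgn}(\theta)\,\mathbb E_\theta\langle z_a,z_b\rangle$ is at most the sum of $\mathbb E\Psi$ over these two experiments.

Let $\psi_{ab}$ be the largest value of $\|\Psi\|_{L^{4/3}}$ among the six experiments on the pair $\{a,b\}$. Lemmas 1 and 4 yield
$$\lambda_a+\lambda_b+\|L_a-L_b\|_F^2\le12\psi_{ab},\qquad\sum_c\|L_c^\top L_b\|_F^2\le3\psi_{ab}^2. \tag{5}$$
Since $\|\mathbf 1_{G^c}\|_{L^{4/3}}=O_d(\beta^{21/20})=o(\beta)$, every $\psi_{ab}$ is $O_d(\beta)$.

**[0023] Removing the hidden dependence on $d$.** Put $L=L_{a_0}$. By (5), every feature $c$ has $\lambda_c=o(1)$ and $\|L_c-L\|_F=o(1)$. For features of party 1, the comparison goes through $b_0$. Consequently
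$$\mathbb E\|z_c-Lx_c\|^2=o(1),\qquad\|L\|_F^2=1-o(1).$$
The second inequality in (5) also gives $\|L^\top L\|_F=o(1)$.

For distinct columns with correlation $\theta$, the form $x_c^\top L^\top Lx_{c'}$ has mean $\theta\|L\|_F^2$ and variance at most $2\|L^\top L\|_F^2$. Hence $\mathbb E|\langle z_c,z_{c'}\rangle-\theta|=o(1)$. So $Z^\top Z$ and $Z'^\top Z'$ converge in probability to their population second-moment matrices, which have operator norm at most $3/2$. In particular, $\Pr(\Lambda>2)=o(1)$.

In each of the six experiments on $\{a_0,b_0\}$, Hölder's inequality and (4) now give
$$\|\Psi\|_{L^{4/3}}\le64\big(2+d\Pr(\Lambda>2)^{1/4}\big)\|\xi\|_{L^2}+o(\beta)\le C\beta.$$
Thus $\psi_{a_0b_0}\le C\beta$ with $C$ universal, once $\beta\le\beta_0(d)$.

**[0024] Completing the proof.** Lemma 2, (4) and (5) give
$$0<h:=\|L\|_*^2\le N_{a_0}\lambda_{a_0}\le Cn\rho\beta/p.$$
For small $\beta$, Lemma 3 gives $\|L_c^\top L_{b_0}\|_F^2\ge1/(2h)$ for every $c$. At least $d/2$ features lie outside party 2, so (5) implies $d/(4h)\le C\beta^2$. Combining the two bounds on $h$ gives $n\ge c_0dp/(\rho\beta^3)$. Only the privacy of party 1 was used. ∎

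**[0025]** For two columns, the leading constant can also be found. Two parties hold $\theta$-correlated uniform sign columns and release $u_1,u_2$ as in [0008], under $\rho_1$-zCDP and $\rho_2$-zCDP. The cosine $\langle z_1,z_2\rangle$ is the least squares slope after both columns are scaled to unit length. Define
$$\mathcal R=\inf_{\text{releases}}\ \sup_{|\theta|\le1}\mathbb E(\langle z_1,z_2\rangle-\theta)^2,\qquad\Delta=\frac1n\Big(\frac1{\rho_1}+\frac1{\rho_2}\Big).$$

**Theorem 2.** *If $\rho_1,\rho_2\le1$ and $\Delta\to0$, then*
$$(1-o(1))(\Delta-1/n)^{2/3}\le\mathcal R\le(1+o(1))\Delta^{2/3}.$$
*Dense mixing with $k=\lceil\Delta^{-2/3}\rceil$ attains the upper bound. If also $\min\{\rho_1,\rho_2\}\to0$, then $\mathcal R\sim\Delta^{2/3}$.*

**[0026] Proof of the lower bound.** It suffices to consider releases with worst-case mean squared error at most $\Delta^{2/3}$. Let $R_\theta$ be the mean squared error given the seed. By Markov's inequality, $R_{1/2},R_{-1/2}\le\Delta^{1/3}$ on a set of seeds of probability $1-o(1)$. Uniformly on that set, Lemma 1 makes $\lambda_1$, $\lambda_2$ and $\|L_1-L_2\|_F$ tend to zero.

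Put $h=\min_j\|L_j\|_*^2$. Lemmas 3 and 4 give $R_0\ge(1-o(1))/h$. At $\theta=1$, the outputs are independent given the common column, so Lemma 2 gives
$$\sqrt{R_1}\ge\tfrac12\mathbb E\|z_1-z_2\|^2\ge\tfrac12(\nu_1+\nu_2)\ge h(\Delta-1/n).$$
Multiplying eliminates $h$:
$$R_0\sqrt{R_1}\ge(1-o(1))(\Delta-1/n).$$
Raise this to the power $2/3$ and average over seeds. Hölder's inequality bounds $\mathbb E[R_0^{2/3}R_1^{1/3}]$ by $\max\{\mathbb ER_0,\mathbb ER_1\}$. ∎

**[0027] Proof of the upper bound.** Put $\gamma_j=2k/(n\rho_j)$ and $\hat\theta=\langle x_1,x_2\rangle/n$. Given the data, rescale each released column to have unit entry variance. The rows $(\alpha_1,\alpha_2)$ are then i.i.d., with uniformly bounded eighth moments and correlation
$$r=\frac{\hat\theta}{\sqrt{(1+\gamma_1)(1+\gamma_2)}},\qquad|r-\hat\theta|\le|\hat\theta|k\Delta.$$
Expand the cosine in the three sample second moments. It equals $r$, plus the row average of the centered variable $\alpha_1\alpha_2-\frac r2(\alpha_1^2+\alpha_2^2)$, plus a remainder. The cosine is bounded, so the remainder is everywhere at most $C$ times the squared deviation of those moments. Its $L^2$ norm is therefore $O(1/k)$.

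The centered variable is a quadratic form in independent signs and Gaussians. Replacing the signs by Gaussians can only increase its variance, and the Gaussian value is $(1-r^2)^2$. Finally, $\mathbb E(\hat\theta-\theta)^2\le1/n=o(\Delta^{2/3})$. Uniformly in $\theta$, the mean squared error is thus at most
$$\big(\theta^2+(1-\theta^2)^2+o(1)\big)\Delta^{2/3}\le(1+o(1))\Delta^{2/3}.\qquad∎$$

**[0028] One feature party.** The hypothesis $m\ge2$ in Theorem 1 is necessary. Suppose one party holds the whole feature matrix $X$. With budget $\rho/2$ for each, it applies the Gaussian mechanism to $X$ and to $X^\top X/n$. Call the first output $\tilde X$. Project the second, in Frobenius norm, onto the symmetric matrices that are at least $I/2$, and call the result $\tilde\Sigma$. The label party obtains $\tilde y$ by the Gaussian mechanism. The parties publish
$$U=\begin{pmatrix}\tilde\Sigma^{1/2}\\ \tilde X/n\end{pmatrix},\qquad v=\begin{pmatrix}0\\ \tilde y\end{pmatrix}.$$
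Then $U^\top U=\tilde\Sigma+\tilde X^\top\tilde X/n^2$ is at least $I/2$ and differs from $\Sigma$ by $O(n^{-1/2})$ in $L^2$. The vector $U^\top v=\tilde X^\top\tilde y/n$ is an i.i.d. average with mean $\mathbb E\mathbf xy$ and bounded variance. Hence the risk is $O(1/n)$, with constants depending on $d$ and $\rho$.

**[0029] Earlier work.** Dense mixing and its analysis for least squares are due to Wu et al. Theorem 1(a) retunes their algorithm. Public projection followed by noise also appears in Kenthapadi, Korolova, Mironov and Mishra (arXiv:1204.2606) and, with sparse projections, in Stausholm (arXiv:2203.11561). Both correct for the noise when estimating distances. Chakraborty, Auddy and Cai (NeurIPS 2025) use block averages with Laplace noise to estimate correlations. Shrinkage of regression coefficients by noisy features is the classical errors-in-variables effect.

**[0030]** The closest lower bounds allow an arbitrary learner and have square-root order in $n$. They cover inner products (McGregor, Mironov, Pitassi, Reingold, Talwar and Vadhan, FOCS 2010), correlations (Chakraborty, Auddy and Cai), two-server regression (Auddy, Cai and Chakraborty, arXiv:2612.06230), and covariance matrices (Zare Moayedi, Yassaee, Halvachi and Najafi, arXiv:2612.20070). Tailored estimators attain that order up to logarithms, so those bounds cannot give the cube-root obstruction. The row lower bound of Nelson and Nguyễn (arXiv:1308.3280) concerns linear subspace embeddings. Here approximate linearity is derived from accuracy, and the number of rows is unrestricted.

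**[0031]** Lemma 1 uses the standard Fourier formula for noise stability (O'Donnell, *Analysis of Boolean Functions*). Lemma 2 adapts the fingerprinting method of Bun, Ullman and Vadhan and of Dwork, Smith, Steinke, Ullman and Vadhan. Nuclear-norm lower bounds for private linear queries appear in work of Li and Miklau and of Edmonds, Nikolov and Ullman. The contribution here is the reduction from accurate coefficients to a common linear map, and the sharp lower bounds that follow from it.

**[0032]** In summary, some loss of rate is unavoidable when separately released feature columns must support unmodified least squares, and properly tuned random mixing loses no more than necessary. The lower bound is not proved for guarantees of merely constant confidence, or for a label party that also holds features. Under $(\varepsilon,\delta)$-DP the bounds match for bounded $p$, and in general differ by a factor of order $\min\{p,\log(1/\delta)\}$.

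## WHAT IS CLAIMED IS:

1. In the model of [0007]–[0009], with $m\ge2$, $\rho\le1$ and $\beta\le\beta_0(d)$, the sample complexity of $\rho$-zCDP tabular release for risk $\beta^2$ is $\Theta(dp/(\rho\beta^3))$, and dense mixing attains it.

2. The lower bound of claim 1 holds under $(\varepsilon,\delta)$-DP with $\varepsilon^2$ in place of $\rho$, when $\varepsilon\le1$ and $\delta\le\varepsilon^2/(2p)$. It is then tight within a factor $O(\min\{p,\log(1/\delta)\})$.

3. In the two-column problem of [0025], with $\rho_1,\rho_2\le1$, $\min\{\rho_1,\rho_2\}\to0$ and $\Delta\to0$, the minimax mean squared error is $(1+o(1))\Delta^{2/3}$, and dense mixing attains it.

4. In the model of [0007]–[0009] with $m=1$, risk $O(1/n)$ is attainable for fixed $d$ and $\rho$.
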